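\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{indentfirst}

\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremone}{Theorem 1}
\newtheorem*{theoremtwo}{Theorem 2}
\newtheorem*{theoremthree}{Theorem 3}
\newtheorem*{lemma*}{Lemma}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Var}{Var}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newcommand{\arxiv}[1]{\href{http://arxiv.org/abs/#1}{\texttt{arXiv:#1}}}

\title{Beyond the Golden Ratio:\\ Monotone Functions with\\ Average Sensitivity $s^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}



\begin{document}

\maketitle

\begin{abstract}
Boppana's entropy inequality implies that a read-once AND-OR formula of maximum sensitivity~$s$ has average sensitivity at most $s^{0.6115\ldots}$, an exponent that comes from the golden ratio.
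The same exponent is the record listed for arbitrary monotone functions in a problem of Servedio and Tan.
We break that record by constructing explicit monotone functions with average sensitivity $\Omega(s^{2/3})$.
We also prove the upper bound $s^{2/3}$ for every two-terminal network in which no variable is repeated, directed or not, and for read-once compositions of such networks, their duals, and threshold functions.
The upper bound follows from a cubic inequality that holds for all monotone functions.
We do not determine the optimal exponent for all monotone functions.
\end{abstract}

\section{Introduction}

This note asks how large the average sensitivity of a monotone Boolean function can be, given its maximum sensitivity.
For read-once formulas, the answer is governed by the golden ratio.
We will see that in general it is not.

Let $f \colon \{0,1\}^n \to \{0,1\}$ be a monotone function.
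A variable is \emph{pivotal} at an input if flipping it changes the value of~$f$.
For $0 < p < 1$, let $I_p(f)$ be the expected number of pivotal variables when the input bits are independent and each equals~$1$ with probability~$p$.
Write $\Var_p(f)$ for the variance of~$f$ under this distribution.
The \emph{average sensitivity} of~$f$ is $I(f) = I_{1/2}(f)$.
For $b \in \{0,1\}$, let $s_b(f)$ be the largest number of pivotal variables at an input where $f$ equals~$b$.
The \emph{maximum sensitivity} $s(f)$ is the larger of $s_0(f)$ and~$s_1(f)$.

A \emph{minterm} of~$f$ is a minimal set of variables that forces $f = 1$ when set to~$1$.
A \emph{maxterm} is a minimal set that forces $f = 0$ when set to~$0$.
A \emph{certificate} of an input~$x$ is a minterm on which $x$ is all ones, or a maxterm on which $x$ is all zeros.
Every variable pivotal at~$x$ lies in every certificate of~$x$.
Also, all the variables of a minterm are pivotal at its indicator vector, and dually for maxterms.
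Thus $s_1(f)$ is the largest size of a minterm, and $s_0(f)$ is the largest size of a maxterm.

Our first theorem is the construction.

\begin{theorem}\label{thm:example}
For all integers $k \ge 2$ and $l \ge 22$, there is an explicit monotone function~$f$ with
\[
  s_0(f) \le 4 k^2 l , \qquad s_1(f) \le 4 k l^2 , \qquad I(f) \ge \frac{kl}{256} .
\]
\end{theorem}

These functions satisfy $I(f) \ge (s_0(f) s_1(f))^{1/3} / 650$.
Taking $k = l$ gives functions of arbitrarily large maximum sensitivity with
\[
  I(f) \ge s(f)^{2/3} / 650 .
\]

Our second theorem shows where the cube root comes from.
Consider a decision tree that computes~$f$ and never repeats a query.
At a node~$v$, let $f_v$ be the restriction of~$f$ given by the answers so far.
Call the query at~$v$ \emph{useful} for an input~$x$ reaching~$v$ if the queried variable belongs to some certificate of~$x$ for the function~$f_v$.

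\begin{theorem}\label{thm:tree}
Let $f$ be monotone, let $0 < p < 1$, and fix a decision tree for~$f$ that never repeats a query.
Let $u_b$ be the expected number of useful queries with answer~$b$, when the input bits are independent with bias~$p$.
Then
\[
  p^2 (1-p)^2 \, I_p(f)^3 \le u_0 u_1 \Var_p(f) .
\]
\end{theorem}

For many functions, a good tree makes all the useful queries fit inside one certificate.
The main example is the contact network of Moore and Shannon~\cite{MS}.
A \emph{network} is a finite graph with a source and a sink, whose edges may be directed or undirected.
Each edge is either \emph{free} or labeled by a variable, and no variable labels two edges.
An edge is \emph{open} if it is free or its variable equals~$1$.
The \emph{network function} equals~$1$ when an open path leads from the source to the sink.
Two-terminal connection events in bond and site percolation on finite graphs have this form.

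The \emph{dual} of~$f$ is the function $1 - f(1 - x_1, \dots, 1 - x_n)$.
A \emph{threshold function} is the indicator of an inequality $\sum_i w_i x_i \ge \theta$ with nonnegative weights.

\begin{theorem}\label{thm:network}
Let $f$ be computed by a read-once formula in which every gate is a nonconstant network function, the dual of one, or a nonconstant threshold function.
If $0 < p < 1$, then
\[
  p^2 (1-p)^2 \, I_p(f)^3 \le s_0(f) \, s_1(f) \Var_p(f)^2 .
\]
In particular, $I(f) \le (s_0(f) s_1(f))^{1/3} \le s(f)^{2/3}$.
\end{theorem}

The question has a long history.
Valiant~\cite{Valiant} amplified small differences in probability with a tree of alternating AND and OR gates.
Boppana~\cite{Boppana1} proved that no read-once AND-OR formula does better.
He used a two-variable entropy inequality, whose diagonal case is the golden-ratio inequality proved in~\cite{Boppana2}.
For such a formula on $n$~variables, his bound gives $I(f) \le n^{\log_2 (2/\phi)}$, where $\phi = \frac{\sqrt{5} + 1}{2}$.
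An easy induction shows that $n \le s_0(f) s_1(f)$, and so
\[
  I(f) \le s(f)^{\log_2 (4/\phi^2)} = s(f)^{0.6115\ldots} .
\]
Valiant's tree attains this exponent.

In 2010, Servedio and Tan conjectured that $I(f) = o(s(f))$ for monotone functions.
O'Donnell's problem list~\cite{ODonnell} records their conjecture, together with the best known example, which has exponent $0.61$ and appears in the work of O'Donnell and Servedio~\cite{OS}.
We know of no later improvement of that example.
Theorem~\ref{thm:example} improves it, and shows that Boppana's exponent does not extend to all monotone functions.
Theorem~\ref{thm:network} gives a polynomial form of the conjecture for all networks, whereas Boppana's bound covers the series-parallel ones.

Dubiner and Zwick~\cite{DZ1, DZ2} extended Boppana's bound to nonmonotone read-once formulas, and showed that networks can amplify with fewer contacts than read-once formulas.
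A cube root appears in a different model in the work of Braverman, Garg, and Zamir~\cite{BGZ}, on read-once branching programs of small width.

We borrow several ideas.
The building block in Theorem~\ref{thm:example} is an explicit version of a random function of Talagrand~\cite{Talagrand}.
Its terms are graphs of polynomials, as in the designs of Nisan and Wigderson~\cite{NW}.
Limaye, Sreenivasaiah, Srinivasan, Tripathi, and Venkitesh~\cite{LSSTV} used designs in a similar way to build amplifiers.
Composing a function with a dual function to balance $s_0$ and~$s_1$ is a standard device.
The two identities in the proof of Theorem~\ref{thm:tree} underlie the decision-tree inequality of O'Donnell and Servedio~\cite{OS}.
Our new step is to combine them with Harris's correlation inequality~\cite{Harris} at every node of the tree.

We fall short of a complete answer.
The functions in Theorem~\ref{thm:example} are not known to belong to the class in Theorem~\ref{thm:network}.
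For that class, the optimal exponent lies between $0.6115\ldots$ and~$2/3$.
For all monotone functions, we prove only that it is at least~$2/3$.
We conjecture that it equals~$2/3$.

\section{Proof of the lower bound}

We begin with a function whose minterms are as short as its average sensitivity allows, up to a constant factor.

\begin{lemma*}
Let $\frac{1}{2} \le p < 1$, and let $k$ be a positive integer with $p^k \le \frac{1}{4}$.
There is an explicit monotone function~$g$ on at most $4k^2$ variables such that $s_1(g) \le k$ and, for inputs of bias~$p$,
\[
  \frac{1}{16} \le \Pr[g = 1] \le \frac{1}{4}
  \qquad \text{and} \qquad
  I_p(g) \ge \frac{k}{16} .
\]
\end{lemma*}

\begin{proof}
Let $q$ be the power of~$2$ with $2k \le q < 4k$.
Let $M \ge 1$ be the largest power of~$2$ with $M p^k \le \frac{1}{4}$.
Put $\lambda = M p^k$, so that $\frac{1}{8} < \lambda \le \frac{1}{4}$.
Define the integer $d \ge 0$ by $q^d \le M < q^{d+1}$.
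Since $M < 2^k \le q^k$, we have $d < k$.

Choose an additive subgroup of the field~$\F_q$ of order $M / q^d$.
Let $C$ be the set of polynomials over~$\F_q$ of degree at most~$d$ whose coefficient of degree~$d$ lies in that subgroup.
Then $C$ is an additive group of order~$M$ that contains every polynomial of degree less than~$d$.

Fix a set~$A$ of $k$~elements of~$\F_q$.
Take a variable $x_{a,b}$ for each $a \in A$ and $b \in \F_q$.
Define
\[
  g = \bigvee_{P \in C} t_P ,
  \qquad \text{where} \qquad
  t_P = \bigwedge_{a \in A} x_{a, P(a)} .
\]
There are $kq < 4k^2$ variables, and every minterm has size~$k$.
The union bound gives $\Pr[g = 1] \le \lambda \le \frac{1}{4}$.

Fix $P \in C$ and $J \subseteq A$.
We claim that at most $M q^{-\abs{J}}$ other members of~$C$ agree with~$P$ on~$J$.
If $\abs{J} \le d$, then evaluation on~$J$ is a surjective homomorphism from~$C$ to~$\F_q^J$, which proves the claim.
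If $\abs{J} > d$, then no other member agrees with~$P$ on~$J$.

For $Q \in C$, let $A_Q$ be the set of points of~$A$ at which $Q$ agrees with~$P$.
By the claim,
\begin{align*}
  \sum_{Q \ne P} \Pr[t_Q = 1 \mid t_P = 1]
    &= p^k \sum_{Q \ne P} p^{-\abs{A_Q}} \\
    &= p^k \sum_{Q \ne P} \, \sum_{J \subseteq A_Q} \Bigl( \frac{1-p}{p} \Bigr)^{\abs{J}} \\
    &\le \lambda \Bigl( 1 + \frac{1-p}{pq} \Bigr)^k .
\end{align*}
Since $p \ge \frac{1}{2}$ and $q \ge 2k$, the last expression is at most $\lambda e^{1/2}$, which is less than~$\frac{1}{2}$.

So, given that $t_P = 1$, with probability at least~$\frac{1}{2}$ no other term equals~$1$.
Summing over~$P$, we find that exactly one term equals~$1$ with probability at least $\lambda / 2 > \frac{1}{16}$.
In that event, $g = 1$ and all $k$~variables of the term are pivotal.
The two lower bounds follow.
\end{proof}

The function~$g$ has short minterms, but its maxterms may be quadratically longer.
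We even out the two sizes by composition.

\begin{theoremone}
For all integers $k \ge 2$ and $l \ge 22$, there is an explicit monotone function~$f$ with
\[
  s_0(f) \le 4 k^2 l , \qquad s_1(f) \le 4 k l^2 , \qquad I(f) \ge \frac{kl}{256} .
\]
\end{theoremone}

\begin{proof}
Let $g$ be the function of the lemma with parameters $\frac{1}{2}$ and~$k$.
Let $p$ be the probability that $g = 0$ on a uniformly random input.
Then $\frac{3}{4} \le p \le \frac{15}{16}$, and so $p^l \le (15/16)^{22} < \frac{1}{4}$.
Let $G$ be the function of the lemma with parameters $p$ and~$l$.
It has $m \le 4 l^2$ variables.

Take disjoint blocks of variables $x^1, \dots, x^m$.
Put $y_j = 1 - g(x^j)$, and define the monotone function
\[
  f(x^1, \dots, x^m) = 1 - G(y_1, \dots, y_m) .
\]
A variable of block~$j$ is pivotal for~$f$ exactly when it is pivotal for~$g$ and $y_j$ is pivotal for~$G$.
The first event depends only on block~$j$, and the second only on the other blocks.
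On a uniformly random input, the bits~$y_j$ are independent with bias~$p$.
Therefore
\[
  I(f) = I(g) \, I_p(G) \ge \frac{kl}{256} .
\]

If $f = 0$, then $G = 1$, so at most $l$ of the bits~$y_j$ are pivotal.
Each block has at most $4k^2$ variables.
Hence $s_0(f) \le 4 k^2 l$.

If $f = 1$, then $G = 0$, so every pivotal bit~$y_j$ equals~$0$.
Such a block has $g(x^j) = 1$, and thus contains at most $k$~pivotal variables.
Hence $s_1(f) \le mk \le 4 k l^2$.
\end{proof}

\section{Proof of the cubic inequality}

We will use Harris's inequality~\cite{Harris} in the following form.
For independent random bits, an increasing event~$A$ and a decreasing event~$B$ satisfy $\Pr[A \cap B] \le \Pr[A] \Pr[B]$.

\begin{theoremtwo}
Let $f$ be monotone, let $0 < p < 1$, and fix a decision tree for~$f$ that never repeats a query.
Let $u_b$ be the expected number of useful queries with answer~$b$, when the input bits are independent with bias~$p$.
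Then
\[
  p^2 (1-p)^2 \, I_p(f)^3 \le u_0 u_1 \Var_p(f) .
\]
\end{theoremtwo}

\begin{proof}
All sums below are over the internal nodes~$v$ of the tree.
Let $\pi_v$ be the probability of reaching~$v$.
Given that $v$ is reached, the unqueried variables are still independent with bias~$p$.
Let $\Delta_v$ be the conditional probability that the variable queried at~$v$ is pivotal.

The tree must query every pivotal variable, so
\begin{equation}\label{eq:influence}
  I_p(f) = \sum_v \pi_v \Delta_v .
\end{equation}
The conditional expectation of~$f$ is a martingale as we descend the tree, and it ends at the value of~$f$.
By monotonicity, its values at the two children of~$v$ differ by exactly~$\Delta_v$.
Adding the variances of its increments gives
\begin{equation}\label{eq:variance}
  \Var_p(f) = \sum_v \pi_v \, p (1-p) \Delta_v^2 .
\end{equation}

Suppose that $v$ queries~$x_i$.
Let $A_v$ be the event that some minterm of~$f_v$ contains~$x_i$ and has all its other variables equal to~$1$.
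Let $B_v$ be the event that some maxterm of~$f_v$ contains~$x_i$ and has all its other variables equal to~$0$.
Both events depend only on the unqueried variables other than~$x_i$.
Call their probabilities $\alpha_v$ and~$\beta_v$.
By the definition of a useful query,
\begin{equation}\label{eq:useful}
  u_1 = \sum_v \pi_v \, p \alpha_v
  \qquad \text{and} \qquad
  u_0 = \sum_v \pi_v \, (1-p) \beta_v .
\end{equation}

If $x_i$ is pivotal, then it lies in a certificate for each of its two values, so both $A_v$ and~$B_v$ occur.
The event~$A_v$ is increasing and the event~$B_v$ is decreasing.
Harris's inequality gives $\Delta_v \le \alpha_v \beta_v$.
Consequently,
\[
  \bigl( p(1-p) \bigr)^{2/3} \Delta_v
    \le \bigl( p (1-p) \Delta_v^2 \bigr)^{1/3} \bigl( p \alpha_v \bigr)^{1/3} \bigl( (1-p) \beta_v \bigr)^{1/3} .
\]
Multiply by~$\pi_v$, sum over~$v$, and apply H\"older's inequality with three equal exponents.
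By \eqref{eq:influence}, \eqref{eq:variance}, and~\eqref{eq:useful}, we obtain
\[
  \bigl( p(1-p) \bigr)^{2/3} I_p(f) \le \bigl( u_0 u_1 \Var_p(f) \bigr)^{1/3} . \qedhere
\]
\end{proof}

This inequality is sharp up to a constant factor, even when the average sensitivity is large.
Take the function~$g$ of the lemma with $p = \frac{1}{2}$, and any decision tree for it that never repeats a query.
A useful query with answer~$1$ belongs to a term that equals~$1$, so $u_1 \le k \lambda \le k/4$.
Also $u_0 \le 4k^2$.
Thus $u_0 u_1 \le k^3$, while $I(g) \ge k/16$.

\section{Proof of the network inequality}

Call a decision tree for~$f$ \emph{economical} if it never repeats a query and every input~$x$ has a certificate for~$f$ that contains all the variables whose queries are useful for~$x$.

\begin{theoremthree}
Let $f$ be computed by a read-once formula in which every gate is a nonconstant network function, the dual of one, or a nonconstant threshold function.
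If $0 < p < 1$, then
\[
  p^2 (1-p)^2 \, I_p(f)^3 \le s_0(f) \, s_1(f) \Var_p(f)^2 .
\]
In particular, $I(f) \le (s_0(f) s_1(f))^{1/3} \le s(f)^{2/3}$.
\end{theoremthree}

\begin{proof}
Every useful query has answer~$f(x)$.
So an economical tree satisfies
\[
  u_1 \le s_1(f) \Pr[f = 1]
  \qquad \text{and} \qquad
  u_0 \le s_0(f) \Pr[f = 0] .
\]
Theorem~\ref{thm:tree} then gives the first inequality.
The rest follows by taking $p = \frac{1}{2}$, because the variance is at most~$\frac{1}{4}$.
It remains to construct an economical tree for~$f$.

\medskip
\emph{Networks.}
We use depth-first search, maintaining a set~$R$ of reached vertices that is initially empty.
To \emph{visit} a vertex $b \notin R$, do the following.
\begin{enumerate}
\item
Let $L$ be the set of vertices outside~$R$ that can be reached from~$b$ by free edges, including $b$ itself.
Add $L$ to~$R$.
If $L$ contains the sink, then halt the whole search and output~$1$.
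\item
Go through the labeled edges that leave vertices of~$L$, one at a time.
If the other end of an edge is not currently in~$R$, then query the edge.
If the edge is open, then visit its other end before going on.
\end{enumerate}
Start by visiting the source, and output~$0$ if that visit finishes.

No edge is queried twice.
At every query, $R$ is exactly the set of vertices reachable from the source by free edges and edges already found open.
Each edge found open has both ends in~$R$ from then on.
When a visit finishes, no open edge leads from a vertex added during that visit to a vertex outside~$R$.
In particular, the output is correct.

Suppose first that the output is~$1$.
Let $e_1, \dots, e_m$, in order, be the labeled edges whose visits are unfinished when the search halts.
Together with the free edges, they connect the source to the sink.
Let $R_j$ be the set~$R$ just before $e_j$ is queried.
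No free edge leaves~$R_j$, and the sink is outside~$R_j$.
The edges $e_1, \dots, e_{j-1}$ have both ends inside~$R_j$, while $e_{j+1}, \dots, e_m$ have both ends outside.
Thus $e_j$ cannot be omitted, and $\{e_1, \dots, e_m\}$ is a minterm.

Consider a useful query at a node~$v$, to an edge~$e$ from $a \in R$ to $b \notin R$.
Then $e$ lies in a minterm~$S$ of~$f_v$ whose edges are all open.
Take a path from the source to the sink using only free edges, edges already found open, and edges of~$S$.
Keep the part of the path that starts at its last vertex in~$R$.
The edges of~$S$ on this part already force $f_v = 1$, so by minimality they include~$e$.
Only the first edge of this part touches~$R$, so that edge is~$e$.
Hence an open path leads from~$b$ to the sink without entering~$R$.
If the visit to~$b$ finished, then every vertex of this path would have been added during that visit, including the sink.
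So the visit does not finish, and $e$ is one of $e_1, \dots, e_m$.

Suppose next that the output is~$0$.
Let $R^*$ be the final reached set.
Let $T$ be the set of edges that lead from~$R^*$ to a vertex $b \notin R^*$ such that some path, open or not, leads from~$b$ to the sink without entering~$R^*$.
All edges of~$T$ are closed.
Every path from the source to the sink uses an edge of~$T$ when it leaves~$R^*$ for the last time.
Each edge of~$T$ lies on such a path that uses no other edge of~$T$.
Thus $T$ is a maxterm.

Consider a useful query at a node~$v$, to an edge~$e$ leaving a vertex $a \in R^*$.
Then $e$ lies in a maxterm~$T'$ of~$f_v$ whose edges are all closed.
Modify the input by opening every edge outside~$T'$ that has not been queried before~$v$.
The modified input has value~$0$, and it takes value~$1$ if we also open~$e$.
Take a path from the source to the sink that is open in this last input, and keep the part that starts at its last vertex in~$R^*$.
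All of~$R^*$ is reachable without~$e$, so this part must use~$e$.
Since $a \in R^*$, the edge~$e$ is its first edge.
Therefore $e \in T$, and the tree is economical.

\medskip
\emph{Threshold functions.}
Query the variables in nonincreasing order of weight, and stop as soon as the value is determined.
If the value is~$1$, then the variables found equal to~$1$ have total weight at least~$\theta$.
Without the last of them, their total weight is less than~$\theta$.
Since the last one is the lightest, they form a minterm.
This minterm contains every query with answer~$1$, and hence every useful query.
If the value is~$0$, then in the same way the variables found equal to~$0$ form a maxterm.

\medskip
\emph{Duals.}
Exchanging $0$ and~$1$ exchanges minterms and maxterms.
So it turns an economical tree for a function into an economical tree for its dual.

\medskip
\emph{Composition.}
Let $f = g(h_1, \dots, h_m)$, where the~$h_j$ are nonconstant monotone functions on disjoint sets of variables.
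Suppose that $g$ and all the~$h_j$ have economical trees.
Run the tree for~$g$, and answer each query to~$h_j$ by running the tree for~$h_j$.

The minterms of a composition of this kind are obtained by choosing a minterm of the outer function and replacing each of its members by a minterm of the corresponding inner function.
The same holds for maxterms.

Consider a useful query made inside~$h_j$.
The current restriction of~$h_j$ is nonconstant, for otherwise the queried variable would be irrelevant.
So the current restriction of~$f$ is again a composition of this kind.
It follows that the query is useful in the tree for~$h_j$, and that the query to~$h_j$ is useful in the tree for~$g$.

Choose a certificate for~$g$ containing all the useful outer queries.
For each member~$h_j$ of it, choose a certificate for~$h_j$ containing all the useful queries made inside~$h_j$, if there are any.
The union of these inner certificates is a certificate for~$f$, and it contains every useful query.

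\medskip
Induction on the formula now gives an economical tree for~$f$.
\end{proof}

\end{document}
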